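# Can the Calibration Sample Trim Itself? A Cube-Root Law for Self-Fitted Anomaly Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier detectors are usually fitted on the data that they filter, whereas the retained-law theory of trimmed conformal prediction needs a detector fixed in advance. We determine the cost of dropping this requirement. We treat anomaly scores that are suprema of sample averages, including kernel density, nearest-neighbour and Mahalanobis scores, under arbitrary distributions. Let $m$ be the calibration size, $H$ the number of candidate rules, and $D$ a sign dimension of the score. If a fixed fraction of the sample is retained, the worst-case probability that conditional coverage falls $x$ below the retained-law diagnostic has exact order $\min\{1,H\sqrt{D/(mx^3)}\}$. A single rule therefore costs $(D/m)^{1/3}$, where one-step stability gives a fourth root. The loss occurs even for covariate-only, exactly score-neutral detectors. Kernel and nearest-neighbour scores have $D=1$ in every dimension. Mahalanobis scores in $\mathbb R^p$ have $D=O(p)$, so self-fitting is asymptotically free when $p=o(m)$, while uniform convergence requires $p^2=o(m)$.

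## 1 Introduction

A practitioner who distrusts a calibration sample often has no other data on which to fit an outlier detector. Each point is then scored against the remaining points, the most unusual ones are removed, and split conformal prediction is run on the rest. We call this *self-fitted trimming*.

Wang (2026) analyses trimming through the retained law
$$R=P^\star(\,\cdot\mid S\le t),$$
where $P^\star$ is the contaminated calibration law and $S$ is an anomaly score. When $S$ and $t$ are fixed, the retained points are i.i.d. from $R$. The loss of clean coverage is then bounded by a gap between two score CDFs. That paper also allows selection from a prespecified library, but explicitly leaves out fitting $S$ on the calibration sample.

A self-fitted detector still defines a region, and hence a retained law. The difficulty is that the retained points need not resemble a sample from it. Suppose a point is kept when it has at least $k$ neighbours. A tight cluster of exactly $k$ points lies inside the fitted region, yet each member sees only $k-1$ neighbours. The whole cluster disappears from the sample while remaining in $R$.

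We show that such events determine the price of self-fitting. With $B$ clusters of equal mass, some cluster has the critical size with probability of order $\sqrt{B^3/m}$, and it carries mass of order $1/B$. This suggests a typical loss of $m^{-1/3}$ and a tail of order $(mx^3)^{-1/2}$. We prove that no kernel, bandwidth or distribution does worse. We also find the sharp dependence on the complexity of the score and on the number of candidate rules.

## 2 Background

*Contaminated calibration.* The observations $Z_i=(X_i,Y_i)$, $i\le m$, are i.i.d. from the Huber mixture $P^\star=(1-\varepsilon)P+\varepsilon Q$. The test point is an independent draw from $P$. A nonconformity score $A$ is fixed, and a cutoff $\hat\tau$ gives the set $\{y:A(x,y)\le\hat\tau\}$ (Vovk et al., 2005). We write $F_M(a)=M\{A\le a\}$, with $F_M(+\infty)=1$. Thus $F_P(\hat\tau)$ is the clean coverage conditional on the calibration sample. Clarkson et al. (2024) bound the effect of contamination when nothing is trimmed.

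*Trimming with a fixed library.* Consider $H$ score–threshold pairs chosen in advance. Pair $h$ retains $N_h$ points and has loss $d_h=\sup_a(F_{R_h}(a)-F_P(a))_+$. Wang (2026) shows that, with probability at least $1-\beta$, every pair with $N_h\ge1$ satisfies
$$F_P(\hat\tau_h)\ge 1-\alpha-d_h-\sqrt{\frac{\log(2H/\beta)}{2N_h}}.\tag{1}$$
We seek the counterpart of (1) for self-fitted scores.

*Leave-one-out estimates.* Rogers and Wagner (1978) and Devroye and Wagner (1979) control the mean squared error of a leave-one-out estimate through the effect of deleting one point. Chatterjee et al. (2025) develop this approach for the mass of a fitted set. For kernel rules, Devroye and Wagner obtain a mean squared error of order $m^{-1/2}$, with a kernel-dependent constant, and show that this order can occur. Nachum et al. (2025) find the same order for majority voting. A second-moment argument therefore cannot give a general rate better than $m^{-1/4}$. Liang and Barber (2025) derive conditional conformal guarantees from stability under a block of changes of one chosen size. Our proof combines all block sizes, in the spirit of the dyadic argument of Bousquet et al. (2020) for uniformly stable algorithms.

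*Noise stability.* We derive stability rather than assume it. Peres (2004) proved that every weighted majority is noise stable, and Kane (2014) extended this to intersections of finitely many halfspaces. Lemma 2 rearranges Kane's argument so that it counts sign patterns instead of halfspaces. This allows infinite families, as the Mahalanobis score requires. Our lower bound also borrows Kane's use of random halfspaces.

## 3 Methodology

### 3.1 Setup and the fitted retained law

Let $m\ge2$ and $n=m-1$. A *convex score* has the form
$$S(z;z_1,\dots,z_n)=\sup_{v\in V}\frac1n\sum_{j=1}^n\kappa_v(z,z_j),$$
where $V$ is countable and the $\kappa_v$ are measurable real functions. They need not be bounded, symmetric or positive. When $|V|=1$, we call $S$ a *kernel score*.

A *contrast* is a signed measure $\nu=\sum_{j\le b}(\delta_{u_j}-\delta_{u_j'})$. The score has *sign dimension at most* $D\ge1$ if, for every $z$ and all contrasts $\nu_1,\dots,\nu_{D+1}$, the vectors
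$$\Bigl(\mathbf 1\Bigl\{\int\kappa_v(z,\cdot)\,d\nu_l\ge0\Bigr\}\Bigr)_{l\le D+1},\qquad v\in V,$$
do not exhaust $\{0,1\}^{D+1}$. This holds whenever $|V|\le2^D$. The point $z$ is held fixed, so the definition does not restrict the shape of the fitted region.

Fix $t\in\mathbb R$. Self-fitted trimming sets
$$K_i=\mathbf 1\{S(Z_i;Z_{-i})\le t\},\qquad N=\sum_iK_i.$$
The cutoff $\hat\tau$ is the $\lceil(N+1)(1-\alpha)\rceil$-th smallest retained value of $A$. It is $+\infty$ if this rank exceeds $N$. The fitted region, retained mass and retained law are
$$\Gamma=\{z:S(z;Z_{-m})\le t\},\qquad \mu=P^\star(\Gamma),\qquad R=P^\star(\,\cdot\mid\Gamma).$$
Any other deleted index would serve equally well. We put $R=P^\star$ if $\mu=0$. Since $R$ is a conditional law of $P^\star$, the componentwise bounds of Wang (2026) on $d=\sup_a(F_R(a)-F_P(a))_+$ apply unchanged.

It remains to compare the retained sample with $R$. Define
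$$\widehat G(a)=\frac1m\sum_iK_i\mathbf 1\{A(Z_i)\le a\},\qquad G(a)=P^\star(\Gamma\cap\{A\le a\}),$$
and let $\mathcal E=\sup_{a\le+\infty}|\widehat G(a)-G(a)|$. Throughout, $C$ denotes a universal constant that may change between occurrences.

### 3.2 Retained-law transfer under self-fitting

**Theorem 1 (Cube-root law).** For every convex score of sign dimension at most $D$, every threshold, every law $P^\star$ and every $x>0$,
$$\mathbb P(\mathcal E>x)\le C\sqrt{\frac{D}{mx^3}}.$$

**Corollary 1 (Clean coverage).** Fix $H$ pairs, each consisting of a threshold and a convex score of sign dimension at most $D$. Fit all of them on the calibration sample. With probability at least $1-\beta$, every $h$ with $N_h\ge1$ satisfies
$$F_{R_h}(\hat\tau_h)\ge1-\alpha-\eta_h,\qquad F_P(\hat\tau_h)\ge1-\alpha-d_h-\eta_h,$$
where
$$\eta_h=C\,\frac m{N_h}\Bigl(\frac{H^2D}{\beta^2m}\Bigr)^{1/3}.\tag{2}$$
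For any data-dependent choice $\hat h$ and any $\mu_0>0$, the marginal clean coverage is at least
$$1-\alpha-\mathbb E\,d_{\hat h}-\frac C{\mu_0}\Bigl(\frac{H^2D}m\Bigr)^{1/3}-\mathbb P(N_{\hat h}<\mu_0m).$$

The diagnostic therefore survives self-fitting. However, the square root in (1) becomes a cube root, and the logarithmic dependence on $H$ and $\beta$ becomes polynomial.

### 3.3 Sharpness under exact score neutrality

None of these changes can be avoided.

**Theorem 2 (Matching lower bound).** For each $\alpha\in(0,1)$ there is $c>0$ with the following property. Let $D,H\ge1$ be integers with $H^2D\le cm$, and let $0<x\le c$. There exist a law $P^\star=P$ with $A\sim\mathrm{Unif}(0,1)$, a covariate-only convex score with $|V|\le2^D$, and $H$ thresholds such that:

1. For every sample and threshold, $\mu_h\ge1/2$ and $F_{R_h}=F_P$. In particular, $d_h=0$.
2. With probability at least
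$$c\min\Bigl\{1,\;H\sqrt{\frac D{mx^3}}\Bigr\},$$
some $h$ has $N_h\ge m/3$ and $F_P(\hat\tau_h)\le1-\alpha-x$.

Thus (2) is sharp jointly in $m$, $D$, $H$ and $\beta$, for $\beta$ below a constant and while the penalty is small. Two ways of using many detectors also have very different costs. Trimming whenever any of $r$ kernel scores exceeds its threshold is a single convex rule, which costs $(\log r/m)^{1/3}$. Choosing among $r$ rules can cost $(r^2/m)^{1/3}$. A grid of order $\sqrt m$ thresholds already permits a constant loss with constant probability.

Under contamination, the exponent is also visible in marginal coverage.

**Corollary 2 (Marginal cost of self-fitting).** Fix $\alpha,\varepsilon\in(0,1)$. There is $c>0$ such that, whenever $D\le cm$, some $P$, $Q$, threshold and convex score of sign dimension at most $D$ satisfy both statements below.

- With self-fitting, marginal clean coverage is at most $1-\alpha-c(D/m)^{1/3}$.
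- With the same detector fitted on $m-1$ independent draws from $P^\star$, it is at least $1-\alpha-m^{-1/2}$.

The retained score law is the same deterministic law in both cases.

## 4 Worked Examples

The results in this section are analytic. We report no simulations.

### 4.1 Kernel and nearest-neighbour scores

A negative kernel density estimate is a kernel score for any fixed bandwidth. So is an average of Stein kernel evaluations. The $k$-th nearest-neighbour distance is at most $\rho$ exactly when
$$-\frac1n\sum_j\mathbf 1\{\operatorname{dist}(x,x_j)\le\rho\}\le-\frac kn.$$
All these rules have $D=1$. Their cost is $O(m^{-1/3})$, uniformly over the space, the kernel, the bandwidth and $k$.

### 4.2 Mahalanobis scores

For points in $\mathbb R^p$, let $M(x)=(x-\bar x)^\top\widehat\Sigma^{+}(x-\bar x)$ on their affine hull, and let $M(x)=+\infty$ elsewhere. The covariance divisor is the number of points.

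**Proposition 1 (Mahalanobis trimming).** The score $M$ is convex, with sign dimension at most $9(p+1)$. Trimming by the ordinary in-sample Mahalanobis distance, at any threshold below $m-1$, is self-fitted trimming with $M$ at a deterministic transformed threshold.

The cost is therefore $O((p/m)^{1/3})$, without moment or density assumptions. Ellipsoids have VC dimension of order $p^2$, so uniform convergence gives order $p/\sqrt m$. That bound is weaker when $p\gg m^{1/4}$ and vacuous when $p\gg\sqrt m$.

### 4.3 The exponent for standard detectors

Theorem 2 uses a designed kernel. The cube root also occurs for the two most familiar rules.

**Proposition 2 (Standard detectors).** For each $\alpha\in(0,1)$ there is $c>0$ such that, for $m\ge1/c$ and $0<x\le c$, some law $P^\star$ and some nearest-neighbour rule on the real line satisfy
$$\mathbb P\{N\ge m/3,\ F_R(\hat\tau)\le1-\alpha-x\}\ge c\min\{1,(mx^3)^{-1/2}\}.$$
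The same holds for Mahalanobis trimming in some dimension $p\le m^{1/3}$.

## 5 Discussion

A calibration sample can be used to fit its own detector without invalidating the retained-law diagnostic. The price is a cube-root term with polynomial tails, and score neutrality does not remove it.

The result identifies worst-case orders, and the constants are too large for numerical certification. For very stable detectors, such as nearest neighbours with small $k$, one-step bounds can be smaller. The loss $d_h$ remains a population quantity. Detectors outside the convex class, such as Isolation Forest, are covered only if the hypothesis of Lemma 4 can be verified.

We leave two rates open. The factor $D^{1/3}$ is sharp over convex scores, but we have not shown that $p^{1/3}$ is sharp for the Mahalanobis score. We also do not know whether the mean retained-law coverage $\mathbb EF_R(\hat\tau)$ of a single rule can fall short by a cube root. Corollary 2 concerns clean coverage.

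## A Appendix roadmap

Appendix B proves the sensitivity and hold-out lemmas. Appendix C proves the upper bounds. Appendix D constructs the regimes that attain them.

Besides textbook inequalities, we use three standard facts.

- **(F1)** If $\Sigma\subseteq\{\pm1\}^q$ shatters no $D+1$ coordinates and $\xi$ is uniform on $\{\pm1\}^q$, then $\mathbb E\max_{\sigma\in\Sigma}|\langle\sigma,\xi\rangle|\le C\sqrt{Dq}$. This is Dudley's bound (Vershynin, 2018, Section 8.3).
- **(F2)** Any $q\ge s$ real polynomials of degree at most two in $s$ variables realise at most $(16eq/s)^s$ sign vectors, zeros included (Warren, 1968; Goldberg and Jerrum, 1995).
- **(F3)** A binomial variable with large variance $\sigma^2$ has all atoms at most $C/\sigma$. For fixed $L$, its atoms within $L\sigma$ of the mean are at least $c_L/\sigma$. This follows from Stirling's formula.

## B Auxiliary results

Write $\mathbf 1_a=\mathbf 1\{A\le a\}$, and let $\mathbb P_I$ be the empirical measure of $(Z_i)_{i\in I}$. For a random function $U$, put $\|U\|=(\mathbb E\sup_a|U(a)|^2)^{1/2}$.

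**Lemma 1 (Hold-out bound).** For a fixed bounded function $f$,
$$\|(\mathbb P_I-P^\star)(f\mathbf 1_a)\|\le4\sqrt{P^\star f^2/|I|}.$$

*Proof.* Symmetrisation costs a factor of two. Given the observations, sort them by $A$. The symmetrised supremum is at most the largest absolute partial sum of a Rademacher series. Doob's $L^2$ inequality costs another factor of two. ∎

**Lemma 2 (Sensitivity through sign patterns).** On $\{\pm1\}^q$, let
$$f(\xi)=\mathbf 1\{c_v+\langle w_v,\xi\rangle>0\text{ for some }v\in V\}.$$
Put $\sigma_{v,l}=1$ if $w_{v,l}\ge0$, and $\sigma_{v,l}=-1$ otherwise. Let $\xi^l$ denote $\xi$ with coordinate $l$ reversed. For uniform $\xi$,
$$\sum_{l=1}^q\mathbb P\{f(\xi)\ne f(\xi^l)\}\le2\,\mathbb E\max_v|\langle\sigma_v,\xi\rangle|.$$

*Proof.* Enumerate $V$. When $f(\xi)=1$, let $v(\xi)$ be the first index whose affine form is positive, and set $\phi_l(\xi)=\sigma_{v(\xi),l}\,\xi_l$. When $f(\xi)=0$, set $\phi_l(\xi)=0$.

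If $\phi_l(\xi)=-1$, reversing coordinate $l$ does not decrease the form indexed by $v(\xi)$. Hence $f(\xi^l)=1$ and $v(\xi^l)\le v(\xi)$.

It follows that $\phi_l(\xi)=1$ whenever $f(\xi)=1$ and $f(\xi^l)=0$. It also follows that $\phi_l(\xi)$ and $\phi_l(\xi^l)$ cannot both equal $-1$. Otherwise $v(\xi)=v(\xi^l)$, which would give them opposite signs. In every case,
$$|f(\xi)-f(\xi^l)|\le\phi_l(\xi)+\phi_l(\xi^l).$$
Take expectations and sum over $l$, using $\sum_l\phi_l(\xi)\le\max_v|\langle\sigma_v,\xi\rangle|$. ∎

A *rule* is a measurable map $\chi(z;z_1,\dots,z_n)\in\{0,1\}$ that is symmetric in $z_1,\dots,z_n$. Draw all $n+1$ arguments independently from $P^\star$. Let $s(b)$ be the probability that $\chi$ changes when $b$ specified fitting points are replaced by independent copies.

**Lemma 3 (Replacement stability).** If $\chi=\mathbf 1\{S\le t\}$ for a convex score of sign dimension at most $D$, then $s(b)\le C\sqrt{Db/m}$ for $0\le b\le n$.

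*Proof.* The case $b=0$ is trivial. Otherwise we use Peres's grouping device, with $q=\lfloor n/b\rfloor\ge m/(4b)$.

Draw independently a point $Z_0$, groups $U_l^+,U_l^-$ of $b$ points for each $l\le q$, and $n-qb$ further points. For $\xi\in\{\pm1\}^q$, form a fitting sample from the groups $U_l^{\xi_l}$ and the further points.

Given all the points, rejection of $Z_0$ is a function $f(\xi)$ as in Lemma 2, with
$$w_{v,l}=\frac12\Bigl(\sum_{u\in U_l^+}\kappa_v(Z_0,u)-\sum_{u\in U_l^-}\kappa_v(Z_0,u)\Bigr).$$
By the definition of sign dimension, the vectors $\sigma_v$ shatter no $D+1$ coordinates. Unconditionally, $\mathbb P\{f(\xi)\ne f(\xi^l)\}=s(b)$ for each $l$. Lemma 2 and (F1) give $q\,s(b)\le C\sqrt{Dq}$. ∎

**Lemma 4 (Multiscale hold-out bound).** Suppose a rule satisfies $s(b)\le L\sqrt{b/m}$ for all $b\le n$, where $L\ge1$. Define $K_i$, $\Gamma$ and $\mathcal E$ using this rule. Then
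$$\mathbb P(\mathcal E>x)\le\frac{241L}{\sqrt{mx^3}}.$$

*Proof.* Let $Z_1',\dots,Z_n'$ be an independent sample from $P^\star$. For nonempty $I\subseteq\{1,\dots,m\}$, let $\chi_I$ be the rule fitted on $(Z_j)_{j\notin I}$ together with $Z_1',\dots,Z_{|I|-1}'$. Every such fit uses $n$ points. Moreover, $\chi_{\{i\}}(Z_i)=K_i$ and $\chi_{\{m\}}=\mathbf 1_\Gamma$. Define
$$U_b(a)=\operatorname*{avg}_{|I|=b}\,(\mathbb P_I-P^\star)(\chi_I\mathbf 1_a).$$

*Step 1: adjacent scales.* Let $b<m$ and $b'=\min\{2b,m\}$. The average of $\mathbb P_I$ over the $b$-subsets of $I'$ is $\mathbb P_{I'}$. Therefore
$$U_b(a)-U_{b'}(a)=\operatorname*{avg}_{I\subset I',\ |I|=b,\ |I'|=b'}(\mathbb P_I-P^\star)\bigl((\chi_I-\chi_{I'})\mathbf 1_a\bigr).$$
The function $\chi_I-\chi_{I'}$ is independent of $(Z_i)_{i\in I}$. Its two fitting samples differ by $b'-b\le b$ replacements. Applying Lemma 1 conditionally, and then the triangle inequality, gives
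$$\|U_b-U_{b'}\|\le4\sqrt{s(b'-b)/b}\le4\sqrt L\,(bm)^{-1/4}.$$
Lemma 1 also gives $\|U_m\|\le4m^{-1/2}$. Summing over the scales $b,2b,4b,\dots$ yields, for every $1\le b\le m$,
$$\|U_b\|\le4\sqrt L\,(bm)^{-1/4}\Bigl(1+\frac1{1-2^{-1/4}}\Bigr)\le30\sqrt L\,(bm)^{-1/4}.\tag{3}$$

*Step 2: the remainder.* The difference $\widehat G(a)-G(a)-U_b(a)$ equals
$$\operatorname*{avg}_{|I|=b}\Bigl[\frac1b\sum_{i\in I}\bigl((\chi_{\{i\}}-\chi_I)\mathbf 1_a\bigr)(Z_i)+P^\star\bigl((\chi_I-\chi_{\{m\}})\mathbf 1_a\bigr)\Bigr].$$
In the first term, $Z_i$ is independent of both fits, which differ by $b-1$ replacements. In the second, the fits differ by $b-1$ replacements if $m\in I$, and by $b$ otherwise. Taking absolute values inside the averages gives
$$\mathbb E\sup_a|\widehat G(a)-G(a)-U_b(a)|\le2L\sqrt{b/m}.\tag{4}$$

*Step 3: choice of scale.* Since $\mathcal E\le1$, assume $x\le1$. Chebyshev's inequality in (3) and Markov's inequality in (4) give
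$$\mathbb P(\mathcal E>x)\le\frac{3600L}{x^2\sqrt{bm}}+\frac{4L}x\sqrt{\frac bm}.$$
Take $b=\lceil900/x\rceil\le901/x$. If $b\le m$, the claim follows. If $b>m$, then $mx^3<900$, so the claimed bound exceeds one. ∎

## C Proofs of the upper bounds

### C.1 Proof of Theorem 1

Apply Lemma 4 with $L=C\sqrt D$, as supplied by Lemma 3. ∎

### C.2 Proof of Corollary 1

For $N\ge1$, let $\widehat F=m\widehat G/N$ be the retained empirical CDF. Taking $a=+\infty$ gives $|N/m-\mu|\le\mathcal E$. Comparing the two ratios, with either denominator, gives
$$\sup_a|\widehat F(a)-F_R(a)|\le\frac{2\mathcal E}{\max\{\mu,N/m\}}.\tag{5}$$
If $\mu=0$, the right side is at least two, so (5) still holds. Since $\widehat F(\hat\tau)\ge1-\alpha$,
$$F_R(\hat\tau)\ge1-\alpha-2m\mathcal E/N,\qquad F_P(\hat\tau)\ge F_R(\hat\tau)-d.$$

Theorem 1 and a union bound give $\mathbb P(\max_h\mathcal E_h>x)\le CH\sqrt{D/(mx^3)}$. Setting the right side equal to $\beta$ proves (2). Integrating the tail gives $\mathbb E\max_h\mathcal E_h\le C(H^2D/m)^{1/3}$. The marginal bound follows by splitting on the event $N_{\hat h}\ge\mu_0m$. ∎

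### C.3 Proof of Proposition 1

For an affine function $\ell(y)=c+\theta^\top(y-\bar x)$,
$$2\ell(x)-\frac1n\sum_j\ell(x_j)^2=2c-c^2+2\theta^\top(x-\bar x)-\theta^\top\widehat\Sigma\theta.$$
The supremum over $(c,\theta)$ is $1+M(x)$, including when $\widehat\Sigma$ is singular. By continuity, affine functions with rational coefficients suffice. Hence $M$ is convex, with $\kappa_\ell(x,x')=2\ell(x)-\ell(x')^2-1$.

The integral of $\kappa_\ell(x,\cdot)$ against a contrast is quadratic in the $s=p+1$ coefficients of $\ell$. By (F2), any $9s$ contrasts give at most $(144e)^s<2^{9s}$ sign vectors. This proves the bound on the sign dimension.

Let $M_i^{\rm in}$ and $M_i$ be the in-sample and leave-one-out scores of $X_i$. The Sherman–Morrison formula, applied within the affine hull of the sample, gives
$$1+M_i=\frac{(m-1)(1+M_i^{\rm in})}{m-1-M_i^{\rm in}}.$$
Here $M_i=+\infty$ when $M_i^{\rm in}=m-1$. The right side is increasing in $M_i^{\rm in}$, which proves the last claim. ∎

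## D Benchmark regimes

Both constructions have a cell label $J\in\{0,\dots,B\}$, and $A=Y$ is uniform on $(0,1)$. Put
$$x_B=\frac{\alpha(1-\alpha)}{320B},\qquad \Xi=\sum_{j=0}^B\sup_a\bigl|(\mathbb P_m-P^\star)\{J=j,A\le a\}\bigr|,$$
where $\mathbb P_m$ is the full empirical measure. Let $\Omega=\{\Xi\le x_B\}$. Lemma 1 and Cauchy–Schwarz give $\mathbb E\,\Xi^2\le32B/m$. Hence
$$\mathbb P(\Omega^c)\le C_\alpha B^3/m.\tag{6}$$
We will always take $B^3/m$ small enough that $1/m\le x_B$.

### D.1 Proof of Theorem 2

*Parameters.* For an integer $B\ge1$, set
$$k=\frac{\alpha m}{2B},\qquad\lambda=\sqrt{D/k},\qquad\pi=HB\lambda=H\sqrt{\frac{2DB^3}{\alpha m}}.$$
Assume $\pi\le\pi_0$, for a sufficiently small constant $\pi_0=\pi_0(\alpha)$. Then $\lambda\le1$, $H\le1/\lambda\le\sqrt k$, and $k\ge\pi_0^{-2}$ is large. Define
$$\theta=\frac2\lambda\log\cosh\frac\lambda2,\qquad\rho=\tanh\frac\lambda2-\theta,\qquad u=k\rho,\qquad g=\frac{e^{-\lambda u}}{\sqrt k}.$$
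We have $0<\theta\le\lambda/4$. Convexity of $\log\cosh$ gives $\rho\ge0$, and clearly $\rho\le\lambda/2$. Thus $0\le\lambda u\le D/2$, and
$$1\le\lambda/g\le\sqrt D\,e^{D/2}\le2^D.\tag{7}$$

*One random walk.* Let $\omega$ take the values $-1,0,1$ with probabilities $1/4,1/2,1/4$. Let $W$ be a sum of $\ell\in[k/2,2k]$ independent copies of $\omega-\theta$. It lives on a lattice of span one.

Since $\mathbb Ee^{\lambda(\omega-\theta)}=1$, the density $e^{\lambda W}$ defines a tilted law $\widetilde{\mathbb P}$. Under this law, $W$ has mean $\ell\rho$ and is a translate of a $\mathrm{Binomial}(2\ell,p_\lambda)$ variable, where $p_\lambda=e^\lambda/(1+e^\lambda)\in[1/2,3/4]$.

By (F3), $\mathbb P(W=y)\le Ce^{-\lambda y}/\sqrt k$. Summing over lattice points gives, for a universal $C_1\ge1$,
$$\mathbb P(W>u-1)\le C_1g/\lambda,\qquad\mathbb P(u-1<W\le u+H+2)\le C_1Hg.\tag{8}$$

Call the walk *critical* if $u<W\le u+H$ and at least $\ell/20$ of its steps have $\omega=-1$. Suppose $|\ell-k|\le2\sqrt k$. Each of the $H$ lattice points in $(u,u+H]$ is then within $2\sqrt k$ of $\ell\rho$. By (F3), each has tilted probability at least a constant times $k^{-1/2}$.

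Also, $\widetilde{\mathbb P}(\omega=-1)\ge1/16$. By Hoeffding's inequality, the tilted probability of fewer than $\ell/20$ such steps is exponentially small in $k$. Since $\lambda H\le1$, undoing the tilt gives, for a universal $c_1>0$,
$$\mathbb P(\text{the walk is critical})\ge c_1Hg.\tag{9}$$

Set $r=\lceil\lambda/(2C_1g)\rceil$. By (7),
$$r\le2^D,\qquad\frac{(r-1)C_1g}\lambda\le\frac12,\qquad\frac\lambda{2C_1}\le rg\le2\lambda.\tag{10}$$

*The law and the score.* Let $J$ be independent of $A$, with $P^\star(J=0)=1/2$ and $P^\star(J=j)=1/(2B)$ for $j\ge1$. Put $T=\mathbf 1\{A>1-\alpha\}$, and call a point with $T=1$ a *tail point*. Attach independent copies $\omega_1,\dots,\omega_r$ of $\omega$, independent of $(J,A)$. The covariate is $X=(J,T,\omega_1,\dots,\omega_r)$. Define
$$\kappa_v(X,X')=n\,\mathbf 1\{J=J'\ge1,\ T'=1\}\,(\omega_v'-\theta),\qquad v\le r,$$
and take thresholds $t_h=u+h$ for $h\le H$.

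The fitted score depends on its evaluation point only through $J$, and it is zero on cell $0$. Every fitted region is therefore a union of cells that includes cell $0$. Since $A$ is independent of $J$, part 1 follows.

*One critical cell.* For $j\ge1$, let $n_j$ count the tail points of cell $j$ in the full sample. Let $W_{j,v}$ be the sum of $\omega_v-\theta$ over these points, and let $W_j^*=\max_vW_{j,v}$.

Condition on $\mathcal F=\sigma((J_i,A(Z_i))_{i\le m})$. The walks are then independent, and $\Omega\in\mathcal F$. On $\Omega$, we have $|n_j-k|\le2mx_B\le k/2$ for every $j\ge1$.

Let $O_j=\{u-1<W_j^*\le u+H+2\}$. Let $E_j\subseteq O_j$ be the event that one walk in cell $j$ is critical and all the others are at most $u-1$. On $\Omega$, equations (8)–(10) give
$$\mathbb P(O_j\mid\mathcal F)\le2C_1H\lambda,\qquad\mathbb P(E_j\mid\mathcal F)\ge\frac{c_1H\lambda}{4C_1}\,\mathbf 1\{|n_j-k|\le2\sqrt k\}.$$

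The events $E_j^*=\Omega\cap E_j\cap\bigcap_{j'\ne j}O_{j'}^c$ are disjoint. For small $\pi_0$, we have $2C_1\pi\le1/2$, and (6) gives $\mathbb P(\Omega)\ge3/4$. Chebyshev's inequality gives $\mathbb P(|n_j-k|\le2\sqrt k)\ge3/4$. Independence across cells now yields
$$\mathbb P\Bigl(\bigcup_jE_j^*\Bigr)\ge B\cdot\frac12\cdot\frac{c_1H\lambda}{4C_1}\cdot\frac12=\frac{c_1\pi}{16C_1}.\tag{11}$$

*The cutoff.* On $E_j^*$, choose $h$ with $t_h-1<W_j^*\le t_h$. Deleting one point changes any walk by at most two. Each cell other than $j$ is therefore retained entirely or removed entirely.

In cell $j$, every non-tail point has leave-one-out score $W_j^*$ and is retained. A tail point whose mark is $-1$ in the critical walk has score at least $W_j^*+1+\theta>t_h$ and is removed. At least $k/40=\alpha m/(80B)$ tail points are lost in this way.

Let $\mu'\le1$ be the population mass of cell $j$ together with the entirely retained cells. For $0\le a\le1-\alpha$,
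$$\widehat G(a)\ge\mu'a-x_B,\qquad\frac13\le\frac{N_h}m\le\mu'+x_B-\frac\alpha{80B}.$$
Take $a=1-\alpha-x_B$. Since $(1-\alpha)\alpha/(80B)=4x_B$ and $1/m\le x_B$,
$$\widehat G(a)\ge\mu'(1-\alpha)-2x_B\ge(1-\alpha)\frac{N_h+1}m.$$
As $m\widehat G(a)$ is an integer, $\hat\tau_h\le a$. Hence $F_P(\hat\tau_h)\le1-\alpha-x_B$.

*Choice of $B$.* Take the largest $B$ with $x_B\ge x$ and $\pi\le\pi_0$. For small $c$, the hypotheses ensure that $B=1$ qualifies. Since $2B$ does not qualify, either $x_B<2x$ or $\pi>2^{-3/2}\pi_0$. In both cases,
$$\pi\ge c_\alpha\min\{1,H\sqrt{D/(mx^3)}\}.$$
Together with (11), this proves part 2. ∎

### D.2 Proof of Corollary 2

Take $P^\star$ and the detector from Theorem 2, with $H=1$ and $x=(D/m)^{1/3}$. Then $\mathbb P(\hat\tau\le1-\alpha-x)\ge c_\alpha$. Put $a_0=1-\alpha+\varepsilon\alpha$, and define a new clean law by
$$\frac{dP}{dP^\star}=\mathbf 1\{A\le1-\alpha\}+\frac{\mathbf 1\{A>a_0\}}{1-\varepsilon}.$$
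This is a probability law with $(1-\varepsilon)P\le P^\star$, so a suitable $Q$ exists. For $a\in[0,1]$, we have $F_P(a)\ge\min\{a,1-\alpha\}$, with equality when $a\le a_0$.

Under self-fitting,
$$\mathbb EF_P(\hat\tau)\le1-\alpha-c_\alpha x+\mathbb P(\hat\tau>a_0).$$
If $\mathcal E\le\varepsilon\alpha/16$, then $N\ge m/3$, and (5) gives $\widehat F(a_0)\ge1-\alpha+3\varepsilon\alpha/4$. For large $m$, this implies $\hat\tau\le a_0$. By Theorem 1, $\mathbb P(\hat\tau>a_0)\le C_{\alpha,\varepsilon}\sqrt{D/m}$. This is at most $c_\alpha x/2$ when $D/m$ is small, proving the first claim.

Now fit the detector independently. Given the fit and $N$, the retained scores are i.i.d. uniform. The cutoff is either infinite or a beta variable with mean at least $1-\alpha$ and variance at most $1/(4(N+1))$. Moreover, $N$ dominates a $\mathrm{Binomial}(m,1/2)$ variable, so $\mathbb E(N+1)^{-1}\le2/m$. Therefore
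$$\mathbb EF_P(\hat\tau)\ge1-\alpha-\mathbb E(1-\alpha-\hat\tau)_+\ge1-\alpha-m^{-1/2}.\qquad∎$$

### D.3 Proof of Proposition 2

Let $B\ge2$, $w=\alpha/(2B)$ and $k=\lceil mw\rceil$. Set $J=0$ when $A\le1-\alpha/2$. Otherwise, draw $J$ uniformly from $\{1,\dots,B\}$. Accept a point when at least $k$ fitting points share its cell.

With $X=J$, this is nearest-neighbour trimming at radius $1/2$. With $X=e_J\in\mathbb R^B$ and $e_0=0$, it is Mahalanobis trimming at threshold $n/k-1$. Indeed, affine functions take arbitrary values on these vertices. The formula in Appendix C.3 therefore gives $1+M=n/n_J$, where $n_J$ is the fitting count of the cell.

Put $\pi=\sqrt{B^3/m}$, and assume it is at most a small constant $\pi_0(\alpha)$. By (F3), a given cell $j\ge1$ contains exactly $k$ of $Z_1,\dots,Z_{m-1}$ with probability of order $k^{-1/2}$. Applying (F3) conditionally, two given cells both do so with probability $O(1/k)$.

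Let $E$ be the event that some cell $j\ge1$ has this count, that $Z_m$ lies in cell $0$, and that $\Omega$ holds. Bonferroni's inequality, independence of $Z_m$, and (6) give
$$\mathbb P(E)\ge c_\alpha\pi-C_\alpha\pi^2\ge c_\alpha\pi/2.$$

On $E$, cell $0$ is retained and lies in $\Gamma$. Among the other cells, $\Gamma$ contains those with at least $k$ points, whereas the sample retains only those with at least $k+1$. Hence
$$1/3\le N/m\le\mu-w+x_B.$$
Let $a=(1-\alpha-x_B)\mu$, so that $F_R(a)=1-\alpha-x_B$. Since $(1-\alpha)w\ge4x_B$,
$$\widehat G(a)\ge a-x_B\ge(1-\alpha)\frac{N+1}m.$$
Thus $F_R(\hat\tau)\le1-\alpha-x_B$ on $E$. Finally, choose the largest $B$ with $x_B\ge x$ and $\pi\le\pi_0$. For small $c$, this satisfies $2\le B\le m^{1/3}$. As in Appendix D.1, maximality gives $\pi\ge c_\alpha\min\{1,(mx^3)^{-1/2}\}$. ∎
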